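# Consistent Submodular Maximization with Deletions: The Exact Cost of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an algorithm gain from seeing the future if it may make only a constant number of changes per step? For monotone submodular maximization under a cardinality constraint, Balkanski et al. showed that foresight raises the optimal randomized ratio from $2/3$ to about $0.7942$, provided that elements are only inserted. We determine the optimal ratios when elements are also deleted, where the best known ratio was $1/2$.

With full foresight, the randomized threshold is exactly $\zeta=\frac12(1+\frac1e)\approx0.6839$. An algorithm that knows the objective but none of the future updates already approaches $\zeta$, so knowing the updates is worth nothing. If the objective is also unknown, the threshold is $2/3$. The constant $\zeta$ comes from a sharp decoupling inequality: making two correlated random sets independent preserves a $\zeta$ fraction of the expected value of their union.

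In polynomial time, we give a deterministic algorithm with foresight and constant recourse that approaches $1-1/e$ under insertions and deletions. Thus stability costs nothing beyond computation. We also prove that this fails for matroids, even without deletions.

## 1 Introduction

A consistent algorithm follows a changing input while altering its solution by only a few elements per step. Its performance is limited by what it knows, by what it can compute, and by how fast it can move. Balkanski et al. [BDF+26] proposed to measure the last limitation on its own, by revealing the future to the algorithm. For monotone submodular maximization they found the thresholds $3/4$ for deterministic algorithms and $\xi^\star\approx0.7942$ for randomized ones. They asked whether efficient algorithms can reach the offline ratio $1-1/e$, and Aggarwal [Agg26] showed that they can.

All of these results assume that elements never leave. The optimum then only grows, and the upcoming states of the input form a chain. The proofs rely on both facts, and deletions destroy both. This leaves the basic question open for general dynamic inputs:

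> *What does stability cost when elements can both arrive and depart, and how much of that cost can foresight remove?*

We answer this question for randomized algorithms with unlimited computation, and for polynomial-time algorithms with foresight. The answer requires separating two kinds of knowledge that the model of [BDF+26] grants together: knowledge of the objective and knowledge of the updates.

### 1.1 The Model

Let $f:2^X\to\mathbb R_{\ge0}$ be monotone and submodular on a finite set $X$, and write $f(A\mid S)=f(A\cup S)-f(S)$. We assume $f(\varnothing)=0$, since adding a nonnegative constant only improves approximation ratios.

The input is a fixed sequence of $n$ updates, each inserting or deleting one element. Let $X_t$ be the set present after update $t$, with $X_t=\varnothing$ for $t\le0$ and $X_t=X_n$ for $t>n$. The algorithm maintains $\mathrm{ALG}_t\subseteq X_t$ with $|\mathrm{ALG}_t|\le k$. Its benchmark is $P_t=\max\{f(S):S\subseteq X_t,\ |S|\le k\}$.

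- **Approximation.** The algorithm has ratio $\alpha$ if $\mathbb E f(\mathrm{ALG}_t)\ge\alpha P_t$ for every input and every $t$.
- **Consistency.** It is *$C$-consistent* if $|\mathrm{ALG}_t\triangle\mathrm{ALG}_{t-1}|\le C$ for every $t$ and every outcome of its random choices. It is *consistent* if $C$ does not depend on the input, including $k$ and $n$.

We distinguish three levels of knowledge.

- A **blind** algorithm may evaluate $f$ only on elements that have appeared.
- An **informed** algorithm may evaluate $f$ on all of $X$, but sees each update only when it happens.
- A **clairvoyant** algorithm is informed and also knows all updates in advance.

### 1.2 Results and Techniques

| | insertions only | insertions and deletions |
|---|---|---|
| blind | $2/3$ [DFL+25] | $2/3$ (Thm. 2) |
| informed | $\zeta$ (Thms. 1, 2) | $\zeta$ (Thms. 1, 2) |
| clairvoyant | $\xi^\star\approx0.7942$ [BDF+26] | $\zeta$ (Thms. 1, 2) |
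| clairvoyant, polynomial time | $1-1/e$ [Agg26] | $1-1/e$ (Thm. 5) |

*Table 1: Tight thresholds for consistent randomized algorithms, with $\zeta=\frac12(1+\frac1e)$. The last row also holds for deterministic algorithms. The best previous ratio in the right column was $1/2$ [DFL+26].*

**Main Result 1 (Tight randomized bound; see Thms. 1 and 2).** *For every $\varepsilon\in(0,1)$, there is an informed $O(\varepsilon^{-3})$-consistent algorithm with ratio $\zeta-\varepsilon$ under insertions and deletions. No consistent algorithm exceeds $\zeta$, even if it is clairvoyant. For blind algorithms, the threshold is $2/3$.*

The constant comes from an inequality that does not mention algorithms. If $A$ and $B$ are arbitrarily correlated random sets and $A'$ is an independent copy of $A$, then
$$\mathbb E f(A'\cup B)\ \ge\ \tfrac12\left(1+\tfrac1e\right)\mathbb E f(A\cup B),$$
and the constant is optimal (Theorem 3). The proof studies the union of $i$ copies of $A$ and $j$ copies of $B$, for all $i$ and $j$ at once. The resulting infinite linear program has an explicit solution built from the Poisson distribution. That solution supplies both the multipliers for the proof and the hard instance.

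**Main Result 2 (Tight polynomial-time bound; see Thms. 4 and 5).** *For every $\varepsilon\in(0,1)$, there is a deterministic, polynomial-time, consistent clairvoyant algorithm with ratio $1-1/e-\varepsilon$ under insertions and deletions. Under a partition matroid constraint, no consistent clairvoyant algorithm with polynomially many queries achieves $3/5$, even with randomization and without deletions.*

The algorithm keeps short-lived elements in a buffer $R$. It needs one core $S$ that works with many unrelated values of $R$. We build the core greedily for the objectives $(1-\tau)f(S)+\tau f(S\cup R)$, raising $\tau$ from $0$ to $1$ as the core fills. The gain from raising $\tau$ pays for the fact that no element is best for every buffer. For the deterministic guarantee, we divide the core into levels that are renewed continuously at different speeds.

**Discussion.** Table 1 splits the gain from foresight in [BDF+26] into two parts. The step from $2/3$ to $\zeta$ comes from knowing the objective, and it survives deletions. The step from $\zeta$ to $\xi^\star$ comes from knowing the updates, and deletions erase it. For blind and informed algorithms, deletions cost nothing in the ratio.

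**Open Problems.** With deletions and unlimited computation, the deterministic clairvoyant threshold lies in $[1-1/e,\zeta]$, and we do not determine it. Our deterministic algorithm has recourse $(1/\varepsilon)^{O(1/\varepsilon)}$, whereas $O(\varepsilon^{-2})$ suffices with randomization (Theorem 5) or without deletions [Agg26]. We also leave open the exact clairvoyant thresholds for matroids under insertions.

### 1.3 Related Work

**Consistent Submodular Maximization.** The problem was introduced in [DFL+24] for blind algorithms and insertions. In that setting the randomized threshold is $2/3$ [DFL+25], and it is $2-\sqrt2$ with polynomially many queries [FZT26]. For insertions and deletions, [DFL+26] give an efficient blind algorithm with ratio $1/2-\varepsilon$.

We borrow the buffer, the random checkpoints and the minimax approach from [DFL+25]. From [BDF+26] we borrow the idea of forcing elements of large marginal value into the solution before derandomizing. The closest efficient algorithm is that of [Agg26], which also serves several buffers with one greedy sequence. Its rule needs the buffers to be nested.

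**Correlation Gaps.** Making all elements of a random set independent preserves a $1-1/e$ fraction of its expected value [CCPV11, ADSY12]. The version with two blocks appears in [DFL+25], who obtain $2/3$ in general and $3/4$ for coverage functions. Theorem 3 does not contradict their matching impossibility result. A blind algorithm can be confronted with a different extension of $f$ for each future, and these extensions need not fit together into one submodular function.

**Several Objectives.** Linear programs for a common ascent direction [CVZ10] and multiplicative weights [Udw18] are established tools for maximizing several submodular functions. There, one feasible set is assumed to meet all targets. Here, each buffer has its own optimal set.

## 2 The Tight Randomized Bound

We begin with the hard instance, because the array that defines it also guides the analysis of the algorithm. Proofs omitted here are in Appendix A.

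### 2.1 The Impossibility Result for Randomized Algorithms

Call a symmetric array $u:\{0,1,\dots\}^2\to\mathbb R$ *admissible* if each row $j\mapsto u(i,j)$ is convex and
$$u(i,j)\ge u(i+1,j)+u(i,j+1)\qquad\text{for all }i,j.\tag{1}$$
Let $N$ be Poisson with mean $1$, and put $c_i=\mathbb E[(N-i+1)^+]$. Thus $c_0=2$, $c_1=1$, $c_2=1/e$ and $c_3=3/e-1$. Define
$$\phi(i,j)=\phi(j,i)=c_i-jc_{i+1}\qquad(j\le i).$$

**Lemma 1.** *The array $\phi$ is admissible, nonnegative, and nonincreasing in each argument. The formula $\phi(i,j)=c_i-jc_{i+1}$ also holds for $j=i+1$.*

**Theorem 1.** *For $\varepsilon\in[1/k,1]$, no randomized $\varepsilon k$-consistent clairvoyant algorithm has ratio better than $\zeta+O(\sqrt\varepsilon)$. For informed algorithms, this holds even without deletions.*

*Proof.* Take elements $a_1,\dots,a_M,b_1,\dots,b_M$, and describe a subset by its two index sets $(I,J)$. Call it *matched* if $I\cap J\ne\varnothing$. Let $\omega(I,J)$ be $0$ on matched sets and $\phi(|I|,|J|)$ otherwise, and put $g=2-\omega$.

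By Lemma 1, $\omega$ is nonnegative and nonincreasing. To show that $g$ is submodular, we check that for distinct $x,y\notin S$,
$$\omega(S+x)+\omega(S+y)\le\omega(S)+\omega(S+x+y).$$
If $S+x$ or $S+y$ is matched, this follows from monotonicity and nonnegativity. Suppose neither is. If $x$ and $y$ lie on different sides, it follows from (1). If they lie on the same side, then $S+x+y$ is unmatched, and it follows from convexity.

Now replace each $a_p$ by a group $A_p$ of $k$ elements. Set $f(S)=\mathbb E\,g(I,J)$, where $J=\{p:b_p\in S\}$ and $I$ contains each $p$ independently with probability $|S\cap A_p|/k$. The partial derivatives of the multilinear extension of $g$ are nonnegative and nonincreasing in every coordinate. Hence $f$ is monotone and submodular.

Suppose the present elements are all the groups and a single $b_p$. Taking $b_p$ and $k-1$ elements of $A_p$ gives value $2-1/k$. On the other hand, every feasible $S$ has $\mathbb E|I|\le1$. Since $\phi(\cdot,1)$ is convex, nonincreasing and at most $1$, Jensen's inequality gives
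$$f(S)\le2-\mathbb E\,\phi(|I|,1)+\Pr[p\in I]\le1+\frac1e+\frac{|S\cap A_p|}{k}.\tag{2}$$

The input first inserts all the groups. It then inserts and deletes $b_1$, inserts and deletes $b_2$, and so on. Just before $b_1$ arrives, some $p$ has $\mathbb E|\mathrm{ALG}\cap A_p|\le k/M$. The element $b_p$ arrives within $2M$ steps. By (2), the expected value at that moment is at most $1+1/e+1/M+2M\varepsilon$. Choose $M=\lceil\varepsilon^{-1/2}\rceil$.

For an informed algorithm, this index $p$ does not depend on the later updates. It therefore suffices to insert $b_p$ directly after the groups. ∎

### 2.2 Overview of the Randomized Algorithm

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are randomized $O(\varepsilon^{-3})$-consistent algorithms for insertions and deletions with ratio $\zeta-\varepsilon$ in the informed model and $2/3-\varepsilon$ in the blind model.*

The second ratio is optimal because blind consistent algorithms cannot exceed $2/3$ even without deletions [DFL+25].

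The proof has three steps. Checkpoints reduce the problem to choosing one random core that survives a short run of updates. Minimax duality reduces that problem to a decoupling inequality. Finally, we prove the inequality.

### 2.3 The Update-Robust Problem

The first step adapts the reduction of [DFL+25].

**Lemma 2.** *Let $w\le k/2$ be a positive multiple of a positive integer $h$. Suppose that at each time $s$ divisible by $w$ we can sample $K_s\subseteq X_s$, with $|K_s|\le k-2w$, such that*
$$\mathbb E f\big((K_s\cap X_t)\cup(X_t\setminus X_s)\big)\ge\alpha P_t\qquad(s\le t\le s+2w).$$
*Then there is an $O(kh/w)$-consistent algorithm with ratio $(1-1/h)\alpha$.*

Fix a checkpoint and let $V=X_s$. A set $R$ of future arrivals turns the objective on $V$ into the *continuation* $g(S)=f(S\cup R)$. Let $\mathcal G$ be the class of continuations that the algorithm must prepare for.

- For an informed algorithm, $\mathcal G=\{f(\cdot\cup R):R\subseteq X\}$.
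- For a blind algorithm, $\mathcal G$ consists of all monotone submodular $g$ on $V$ with $g\ge f$ and $g(x\mid S)\le f(x\mid S)$ for all $x$ and $S$.

Both classes are closed under $g\mapsto g(\cdot\cup T)$ for $T\subseteq V$.

Say that $\mathcal G$ *decouples at level $\alpha$* if $\mathbb E g(A')\ge\alpha\,\mathbb E g(A)$ for every finitely supported random pair $(A,g)\in2^V\times\mathcal G$. Here $A'$ is a copy of $A$ independent of the pair. The next lemma shows that this property, which concerns only arrivals, also protects against deletions.

**Lemma 3.** *Suppose that $\mathcal G$ decouples at level $\alpha$. Let $\kappa,d\ge0$ and $\eta>0$. There is a random $K\subseteq V$ with $|K|\le\kappa+d/\eta$ such that*
$$\mathbb E\,g(K\setminus D)\ge(\alpha-\eta)\,g(O)$$
*for all $g\in\mathcal G$, all $D\subseteq V$ with $|D|\le d$, and all $O\subseteq V\setminus D$ with $|O|\le\kappa$.*

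### 2.4 The Sharp Decoupling Inequality

**Theorem 3.** *Let $(A,B)$ be a random pair of subsets of $X$, and let $A'$ be a copy of $A$ independent of the pair. Then*
$$\mathbb E f(A'\cup B)\ge\zeta\,\mathbb E f(A\cup B).$$
*No larger constant is valid for all monotone submodular functions.*

*Proof.* For sharpness, take the function $g$ from Theorem 1 and $(A,B)=(\{a_p\},\{b_p\})$ with $p$ uniform. The correlated value is $2$, and the decoupled value is at most $1+1/e+1/M$. We now prove the inequality.

**An admissible array.** Put $P=\mathbb E f(A\cup B)$. Let $Z_{ij}$ be the union of $i$ copies of $A$ and $j$ copies of $B$, all mutually independent, and let $F(i,j)=\mathbb E f(Z_{ij})$. By submodularity, $F$ is concave in each argument. Take $(A,B)$ independent of $Z=Z_{ij}$. The inequality
$$f(A\cup B)\le f(Z\cup A)+f(Z\cup B)-f(Z)$$
gives $P\le F(i+1,j)+F(i,j+1)-F(i,j)$. Therefore
$$u(i,j)=P-\tfrac12\big(F(i,j)+F(j,i)\big)$$
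is admissible. Moreover $u\le P$, and $u(i,0)\ge-iP$ by subadditivity. Our goal is $u(1,1)\le\frac12(1-1/e)P$.

**The extremal ratios.** For $i\ge1$, let $r_i=\phi(i,i-1)/c_i\in[0,1]$. In particular, $r_2=e-2$. Row $i$ of $\phi$ has slope $-c_{i+1}$ up to column $i+1$, where its value is $r_{i+1}c_{i+1}$. Hence
$$r_i=\frac{2+r_{i+1}}{i+1+r_{i+1}}\le\frac3{i+2}.$$
For $i\ge2$, it follows that
$$(i-2)\,r_{i+1}\le\frac{2(i-2)+(i-2)r_{i+2}}{i+2}\le\frac{2i-1}{i+2}\le2.\tag{3}$$

**Comparing $u$ with $\phi$.** Let $\Delta_i=u(i,i-1)-r_iu(i,0)$. The bounds above give $\Delta_i\le4P$.

Fix $i\ge2$. Apply convexity of row $i$ at the columns $1,i-1,i+1$, and use $u(i,1)\le u(i,0)-u(i+1,0)$. Apply convexity again at the columns $0,i-1,i+1$. Together with symmetry, this gives
$$u(i,i-1)\le\frac2i\big(u(i,0)-u(i+1,0)\big)+\frac{i-2}{i}\,u(i+1,i),\tag{4}$$
$$u(i,i-1)\le\frac2{i+1}\,u(i,0)+\frac{i-1}{i+1}\,u(i+1,i).\tag{5}$$
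By Lemma 1, both are equalities when $u$ is replaced by $\phi$.

Average (4) and (5) with weights $\mu$ and $1-\mu$. The coefficient of $u(i+1,i)$ is some $\theta\in[0,\frac{i-1}{i+1}]$, and the coefficient of $u(i+1,0)$ is $-2\mu/i$. The difference $2\mu/i-\theta r_{i+1}$ is nonpositive at $\mu=0$, and by (3) it is nonnegative at $\mu=1$. Choose $\mu$ so that it vanishes. The average then reads
$$u(i,i-1)-a\,u(i,0)\le\theta\,\Delta_{i+1},$$
where $a$ and $\theta$ depend only on $i$. For $\phi$, this is an equality whose right side is zero, so $a=r_i$.

Thus $\Delta_i\le\theta\Delta_{i+1}$. Iterating, for every $m\ge2$ we get
$$\Delta_2\le4P\prod_{i=2}^m\frac{i-1}{i+1}=\frac{8P}{m(m+1)}.$$
Letting $m\to\infty$ yields $u(2,1)\le(e-2)\,u(2,0)$.

**Conclusion.** By convexity, symmetry and (1),
$$2u(1,1)\le u(1,0)+u(2,1)\le u(1,0)+(e-2)\big(u(1,0)-u(1,1)\big).$$
So $u(1,1)\le(1-1/e)\,u(1,0)$. Finally, (1) gives $2u(1,0)\le u(0,0)=P$. ∎

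## 3 The Tight Polynomial-Time Bound

In this section $f$ is accessed by value queries, whose answers are rationals of polynomial length. Proofs omitted here are in Appendix B.

### 3.1 Impossibility for Efficient Algorithms

Polynomially many queries cannot give a constant ratio above $1-1/e$, even for a static input [NW78]. Without a consistency requirement, $1-1/e$ is achievable for every matroid [CCPV11]. With that requirement, it is not.

**Theorem 4.** *Replace the cardinality constraint by a partition matroid of rank $k$ with two parts. No randomized clairvoyant algorithm with polynomially many queries is $k^{1/4}$-consistent and has ratio $3/5$ for all large $k$, even without deletions.*

The two parts have very different capacities. The small part can receive many new candidates before the algorithm has had time to change the large one. The algorithm must therefore hedge in the large part, and computational hardness leaves no slack to pay for the hedge.

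### 3.2 Framework for Efficient Algorithms: Fading In the Buffer

Under a cardinality constraint, the static bound can be matched.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, there is a deterministic polynomial-time clairvoyant algorithm for insertions and deletions that is $(2/\varepsilon)^{O(1/\varepsilon)}$-consistent and satisfies*
$$f(\mathrm{ALG}_t)\ge(1-1/e-\varepsilon)P_t\qquad\text{at every time }t.$$
*A randomized polynomial-time algorithm has the same ratio and is $O(\varepsilon^{-2})$-consistent. Both need to know only the next $O(\varepsilon k)$ updates.*

**Faded objectives.** For a buffer $R$ and $\tau\in[0,1]$, define the monotone submodular function
$$W_{\tau,R}(S)=(1-\tau)f(S)+\tau f(S\cup R)=f(S)+\tau f(R\mid S).\tag{6}$$
Let $P(V,R)=\max\{f(O\cup R):O\subseteq V,\ |O|\le k\}$. The symbol $\bot$ stands for adding no element.

**Lemma 4 (Common direction).** *Suppose we are given sets $V$ and $Z$, and a list of triples $(\tau,R,Y)$ with $Y\supseteq Z$. In polynomial time we can compute a distribution $\pi$ on $V\cup\{\bot\}$ such that every triple satisfies*
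$$k\,\mathbb E_{x\sim\pi}W_{\tau,R}(x\mid Y)\ \ge\ P(V,R)-f(R\mid Z)-W_{\tau,R}(Y).$$

*Proof.* Solve the linear program in $(\pi,M)$ that maximizes $M$ subject to
$$W_{\tau,R}(Y)+k\,\mathbb E_{x\sim\pi}W_{\tau,R}(x\mid Y)\ge M\qquad\text{for every triple}.$$
Consider any $O\subseteq V$ with $|O|\le k$. Put mass $1/k$ on each element of $O$ and the rest on $\bot$. Every left side is then at least $W_{\tau,R}(Y\cup O)\ge f(Z\cup O)$. So the optimal $M$ is at least $f(Z\cup O)$ for every such $O$.

For a given $R$, choose $O$ attaining $P(V,R)$. Submodularity gives $f(Z\cup O)\ge P(V,R)-f(R\mid Z)$. ∎

Compared with the usual greedy inequality, Lemma 4 loses the term $f(R\mid Z)$. By (6), that term is exactly the derivative of $W_{\tau,R}(Z)$ in $\tau$.

**A single window.** Given $V$, a list of buffers and $1\le\kappa\le k$, start from $Z_0=\varnothing$. In step $i$, apply Lemma 4 with $Z=Z_{i-1}$ and one triple $(i/\kappa,R,Z_{i-1})$ per buffer. Add a sample from $\pi$ to obtain $Z_i$.

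Fix a buffer $R$, and put $v_i=\mathbb E W_{i/\kappa,R}(Z_i)$ and $r=\mathbb E f(R\mid Z_{i-1})$. Then
$$v_i\ \ge\ v_{i-1}+\frac r\kappa+\frac{P(V,R)-r-v_i}{k}\ \ge\ v_{i-1}+\frac{P(V,R)-v_i}{k}.$$
Since $v_0=0$, every buffer in the list satisfies
$$\mathbb E f(Z_\kappa\cup R)\ge\big(1-(1+1/k)^{-\kappa}\big)P(V,R).\tag{7}$$
Together with Lemma 2, this gives the randomized algorithm (Appendix B.2).

**Removing the randomness.** A deterministic algorithm must stay good while it replaces its core. We split the core into $L=\Theta(1/\varepsilon)$ queues, where queue $i$ works at $\tau=i/L$ and is renewed $L$ times faster than queue $i-1$. Each element is chosen by Lemma 4, relative to a set $Z$ drawn from the slower queues. Those queues barely move during the element's lifetime, so retaining $Z$ takes little extra space. Multiplicative weights replace the sampling. Appendix B.3 gives the full algorithm and proof.

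## AI Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

## A Proofs for the Tight Randomized Bound

### A.1 The Poisson Array

*Proof of Lemma 1.* We have $c_i-c_{i+1}=\Pr[N\ge i]$. Since $j\Pr[N=j]=\Pr[N=j-1]$,
$$c_{i+1}=\sum_{j\ge i+1}(j-i)\Pr[N=j]=(c_i-c_{i+1})-i(c_{i+1}-c_{i+2}).$$
Rearranging gives $c_i-(i+1)c_{i+1}=c_{i+1}-ic_{i+2}=\phi(i+1,i)$. This is the formula for $j=i+1$.

The series $c_i=e^{-1}\sum_{l\ge0}(l+1)/(i+l)!$ shows termwise that $c_i\ge(i+1)c_{i+1}$. Hence $\phi\ge0$.

For (1), we may assume $j\le i$ by symmetry. Then
$$\phi(i,j)-\phi(i,j+1)=c_{i+1}\ge\phi(i+1,j).$$
Nonnegativity and (1) imply that $\phi$ is nonincreasing.

Finally, consider the second difference of row $i$ at the columns $j,j+1,j+2$. It is zero if $j\le i-1$. If $j\ge i$, use $\phi(i,l)=c_l-ic_{l+1}$ for $l\ge i$, together with $c_l-2c_{l+1}+c_{l+2}=\Pr[N=l]$. The second difference equals
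$$\Pr[N=j]-i\Pr[N=j+1]=(j+1-i)\Pr[N=j+1]\ge0.\qquad∎$$

### A.2 From Robustness to Consistency

*Proof of Lemma 2.* Maintain a core $K$. At time $t$, output $X_t\cap(K\cup Q_t)$, where $Q_t$ is the set of elements updated in $(t-2w,t]$. During $(0,w]$, the core is $K_0=\varnothing$.

Divide each later block $(s,s+w]$ into $h$ equal intervals. Choose one uniformly, independently of all samples. During that interval, change the core from $K_{s-w}$ to $K_s$ at an even pace, performing removals first. The core never exceeds $k-2w$ elements, so the output is feasible. Each step changes at most $\lceil2kh/w\rceil+3$ elements.

A fixed time $t$ avoids the chosen interval with probability at least $1-1/h$. In that case the core is $K_{s'}$ for a checkpoint $s'\in[t-2w,t]$ that is determined independently of the samples. The output then contains $(K_{s'}\cap X_t)\cup(X_t\setminus X_{s'})$. ∎

### A.3 From Decoupling to Robustness

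*Proof of Lemma 3.* Each triple $(g,D,O)$ imposes a linear inequality on the distribution of $K$. These distributions form a compact simplex, so it suffices to satisfy any finite collection of the inequalities. By the minimax theorem, we may therefore fix a finitely supported distribution over triples. We must find a random $K$, independent of the triple, with $\mathbb E g(K\setminus D)\ge(\alpha-\eta)\,\mathbb E g(O)$.

Let $H=\{x:\Pr[x\in D]>\eta\}$, so that $|H|\le d/\eta$. Put
$$A=O\setminus H,\qquad\tilde g=g(\cdot\cup(O\cap H))\in\mathcal G,\qquad K=H\cup A',$$
where $A'$ is an independent copy of $A$. Then $\tilde g(A)=g(O)$. Since $O$ avoids $D$, we also have $g(K\setminus D)\ge\tilde g(A'\setminus D)$.

Fix an order on $V$. For $x\in A'$, let $p_x=f(x\mid\{y\in A':y<x\})$. Restoring the elements of $A'\cap D$ in this order shows that
$$\tilde g(A')-\tilde g(A'\setminus D)\le\sum_{x\in A'\cap D}p_x.$$
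The set $A'$ avoids $H$ and is independent of $D$, and $\sum_{x\in A'}p_x=f(A')$. So the right side has expectation at most $\eta\,\mathbb E f(A')\le\eta\,\mathbb E g(O)$. Decoupling gives $\mathbb E\tilde g(A')\ge\alpha\,\mathbb E g(O)$, which completes the proof. ∎

### A.4 Combining the Reductions

*Proof of Theorem 2.* The informed class decouples at level $\zeta$ by Theorem 3.

The blind class decouples at level $2/3$. This is the bound of [DFL+25], and we include a short proof. Let $A_1,A_2$ be independent copies of $A$, independent of $(A,g)$. For $j=0,1,2$, let $\gamma_j=\mathbb E g(A_1\cup\dots\cup A_j)$. The marginals of $g$ are at most those of $f$, so
$$\mathbb E g(A)\le\gamma_0+\mathbb E f(A_1),\qquad\mathbb E g(A)\le\gamma_1+\mathbb E f(A_2\mid A_1).$$
Add these, and use $g\ge f$ and concavity of $\gamma_j$. The result is $2\,\mathbb E g(A)\le\gamma_0+\gamma_1+\gamma_2\le3\gamma_1$.

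Let $\alpha$ be the relevant level and put $h=\lceil6/\varepsilon\rceil$. If $k<h^3$, maintain an exact optimum. Otherwise set
$$w=h\lfloor k/h^3\rfloor,\qquad d=2w,\qquad\eta=1/h,\qquad\kappa=k-2w-2wh\ge(1-4/h)k.$$
At checkpoint $s$, sample $K_s$ by Lemma 3. Its size is at most $k-2w$.

Fix $t\in[s,s+2w]$. By submodularity, some $T\subseteq X_t$ with $|T|\le\kappa$ has $f(T)\ge(\kappa/k)P_t$. Apply Lemma 3 with
$$g=f(\cdot\cup(X_t\setminus X_s)),\qquad D=X_s\setminus X_t,\qquad O=T\cap X_s,$$
noting that $g(O)\ge f(T)$. Lemma 2 now gives consistency $O(h^3)$ and ratio at least $(1-1/h)(1-4/h)(\alpha-1/h)\ge\alpha-\varepsilon$. ∎

## B Proofs for the Tight Polynomial-Time Bound

### B.1 Impossibility for Matroids

*Proof of Theorem 4.* We combine four hidden-set gadgets of the kind used in [NW78, Von13]. The class of nonnegative, nonincreasing, supermodular set functions is closed under products and under taking the maximum with a constant.

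**The gadget.** Fix $\delta=10^{-3}$. Let $\psi(z)=e^{-z}$ on $[0,\delta]$ and $\psi(z)=e^{-\delta}(1+\delta-z)$ on $[\delta,1]$. This function is positive, decreasing and convex.

A gadget of order $m$ has $m^2$ elements, including a uniformly random hidden subset $H$ of size $m$. For a subset $T$ of the gadget, put
$$\omega(T)=\max\big\{\delta,\ e^{-|T\setminus H|/m}\,\psi(|T\cap H|/m)\big\}.$$
This function belongs to the class above, with $\omega(\varnothing)=1$ and $\omega(H)=\delta$.

For fixed $T$ and large $m$, with probability at least $1-2^{-m}$ we have
$$\omega(T)=\max\{\delta,e^{-|T|/m}\}.\tag{8}$$
Indeed, both sides equal $\delta$ if $|T|\ge m(1+\ln(1/\delta))$. For smaller $T$, a failure requires $|T\cap H|>\delta m$. This has probability at most $2^m(|T|/m^2)^{\delta m}\le2^{-m}$.

**The instance.** The first part has capacity $m^4$ and consists of gadgets $A_1,A_2$ of order $m^4$. The second has capacity $m$ and consists of gadgets $B_1,B_2$ of order $m$. The objective is the monotone submodular function
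$$f=3-\omega_{A_1}\omega_{B_2}-\omega_{A_2}\omega_{B_1}-\omega_{B_2}.$$
Insert $A_1,A_2,B_1$, ending at time $t_1$. Then insert $B_2$, ending at time $t_2=t_1+m^2$. The hidden sets of $A_1$ and $B_1$ have value $2(1-\delta)$ at time $t_1$. Those of $A_2$ and $B_2$ have value $3(1-\delta)$ at time $t_2$.

**Bounding the ratio.** Run the algorithm with every gadget replaced by the right side of (8). This run is independent of the hidden sets. Take a union bound over its queries and its outputs at $t_1$ and $t_2$. With probability $1-o(1)$, it coincides with the true run and (8) holds for both outputs.

Let $x=|\mathrm{ALG}_{t_1}\cap A_1|/m^4$ and $y=|\mathrm{ALG}_{t_2}\cap B_2|/m$. Only $O(m^3)=o(m^4)$ changes occur between $t_1$ and $t_2$. On the event above, the capacities give
$$f(\mathrm{ALG}_{t_1})\le2-e^{-x}-e^{x-2}=2-\tfrac2e\cosh(1-x),$$
$$f(\mathrm{ALG}_{t_2})\le3-e^{-y}(1+e^{-x})-e^{x+y-2}+o(1)\le3-\tfrac2e\sqrt{1+e^x}+o(1).$$
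The last step is the arithmetic–geometric mean inequality.

Both bounds are concave in $x$. So they hold in expectation, up to $o(1)$, with $x$ replaced by $\bar x=\mathbb E x$. If $\bar x\le0.55$, then $\cosh(1-\bar x)\ge1.1$. Otherwise $\frac23\sqrt{1+e^{\bar x}}\ge1.1$. At one of the two times, the ratio is therefore at most $(1-1.1/e)/(1-\delta)+o(1)<3/5$. ∎

### B.2 The Randomized Algorithm of Theorem 5

Take a sufficiently large integer $h=\Theta(1/\varepsilon)$. If $k<h^2$, rerun the greedy $(1-1/e)$-approximation [NWF78] after every update. Otherwise put $w=h\lfloor k/h^2\rfloor$ and $\kappa=k-4w$.

At checkpoint $s$, let $V=\bigcap_{t=s}^{s+2w}X_t$, and use the buffers $R_t=X_t\setminus V$ for $s\le t\le s+2w$. Note that $P(V,R_t)\ge P_t$. Compute $Z_\kappa$ as in (7), and set $K_s=Z_\kappa\cup(X_s\setminus V)$. Then $|K_s|\le k-2w$, and
$$(K_s\cap X_t)\cup(X_t\setminus X_s)=Z_\kappa\cup R_t.$$
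By (7) and Lemma 2, the ratio is $1-1/e-O(1/h)$ and the consistency is $O(h^2)$. The algorithm looks $2w$ updates ahead. ∎

### B.3 The Deterministic Algorithm of Theorem 5

**Parameters.** Take a sufficiently large integer $L=\Theta(1/\varepsilon)$ with $L\ge10$. If $k<L^{L+2}$, rerun greedy after every update. Otherwise, let $b$ be the largest multiple of $L^{L-1}$ that is at most $k/(L+22)$. For $1\le i\le L$, put
$$w=2b,\qquad\beta=b/k,\qquad h_i=b/L^{i-1},\qquad H_i=\sum_{j=i}^L(h_j-1),$$
and let $H_{L+1}=0$. Then
$$1/L-O(1/L^2)\le\beta\le1/L,\qquad H_i+1\le\frac{h_iL}{L-1}\le w.$$

**Stable elements and the buffer.** Block $q$ is the time interval $(qw,(q+1)w]$. For $s$ in block $q$, let $V_s$ be the set of elements present throughout blocks $q-1,\dots,q+2$. Let $R_t$ consist of the elements of $X_t$ that are updated in $(t-3w,t+3w]$. For $s\le t\le s+w$,
$$V_s\subseteq X_t\subseteq V_s\cup R_t,\qquad\text{and hence}\qquad P(V_s,R_t)\ge P_t.\tag{9}$$

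Let $G_s$ consist of the first $w$ greedy choices from $V_s$, or all of $V_s$ if it is smaller. This set depends only on the block of $s$. Since greedy marginals are nonincreasing,
$$f(x\mid G_s)\le f(G_s)/w\qquad(x\in V_s).\tag{10}$$

**The output.** At each time $s$, level $i$ makes $L^{i-1}$ picks from $V_s\cup\{\bot\}$, by a rule given below. Let $B_i(s)$ be the set of elements picked. The output at time $t$ is the union of three parts:

1. The buffer $R_t$.
2. The sets $B_i(s)$ for $1\le i\le L$ and $t-H_i\le s\le t$.
3. The currently held portions of the greedy sets. The set of block $q$ is added one element per step during block $q-1$, held during blocks $q$ and $q+1$, and removed one element per step during block $q+2$.

All these elements are present at time $t$. Their number is at most
$$6w+\frac{bL^2}{L-1}+4w\le b(L+22)\le k.$$
Each step changes at most $3+2\sum_iL^{i-1}+2$ elements. Thus feasibility and consistency hold however the picks are made.

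**Tests.** Define $Z_0(s)=G_s$ and, for $i\ge1$,
$$Y_i(s)=\bigcup_{s-h_i<s'\le s}Z_{i-1}(s'),\qquad Z_i(s)=Y_i(s)\cup\bigcup_{s-h_i<s'\le s}B_i(s').$$
For $0\le i\le L$, a *test of level $i$* is a pair $(s,t)$ with $1\le t\le n$ and $t-H_{i+1}\le s\le t$. If $i\ge1$ and $s-h_i<s'\le s$, then $t-H_i\le s'\le t$, so $(s',t)$ is a test of level $i-1$. By induction on $i$, every test satisfies $Z_i(s)\subseteq\mathrm{ALG}_t$. In particular, $f(Y_i(s))\le P_t$.

We will choose the picks so that every test of level $i$ satisfies
$$W_{i/L,R_t}(Z_i(s))\ge\alpha_iP_t,\qquad\text{where }\alpha_0=0\text{ and }\alpha_i=\frac{\alpha_{i-1}+\beta-2/L^2}{1+\beta}.\tag{11}$$
This suffices. The test $(t,t)$ of level $L$ gives $f(\mathrm{ALG}_t)\ge\alpha_LP_t$, and
$$1-\alpha_L\le(1+\beta)^{-L}+2/L\le1/e+O(1/L).$$

**Choosing the picks.** Define the levels in increasing order, and the picks within a level in order of time. A test $(s,t)$ of level $i$ is *open* during $(s-h_i,s]$, so it sees exactly $b$ picks. While it is open, it has:

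- an objective $W=W_{i/L,R_t}$;
- a current set $Y$, consisting of $Y_i(s)$ and the picks it has seen so far;
- a scale $\theta=f(Y_i(s))/w\le P_t/w$;
- a weight, initially $1$.

Consider a pick at time $s'$. If no test is open, pick $\bot$. Otherwise, every open test has $Y\supseteq Z_{i-1}(s')$. Apply Lemma 4 with $V=V_{s'}$, $Z=Z_{i-1}(s')$ and the triples $(i/L,R_t,Y)$ of the open tests. For the resulting $\pi$, define for each open test
$$\xi(x)=\frac{\mathbb E_{y\sim\pi}W(y\mid Y)-W(x\mid Y)}{\theta}.$$
Since $G_{s'}\subseteq Y_i(s)$, inequality (10) places all these marginals in $[0,\theta]$. If $\theta=0$, they all vanish and we set $\xi=0$. In either case, $|\xi|\le1$ and $\mathbb E_\pi\xi=0$.

Let $\lambda=L^{-2}$. Picking $x$ multiplies the weight of each open test by $(1-\lambda^2)(1+\lambda\xi(x))$. Pick the $x$ that minimizes the new total weight.

**The error of the picks.** Averaging over $\pi$ shows that each pick multiplies the total weight of the open tests by at most $1-\lambda^2$. Each time step opens at most $w$ tests and makes at least one pick. The total weight therefore never exceeds $w/\lambda^2$.

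Fix a test, and let $\Xi$ be the sum of its $b$ realized values of $\xi$. Since $\ln((1-\lambda^2)(1+\lambda\xi))\ge\lambda\xi-3\lambda^2$, we get $\lambda\Xi-3\lambda^2b\le\ln(w/\lambda^2)$. Using $w=2b\ge L^{L-1}$ and $L\ge10$,
$$\theta\,\Xi\le\left(\frac{3}{2L^2}+\frac{L^2\ln(wL^4)}{w}\right)P_t\le\frac{2P_t}{L^2}.\tag{12}$$

**Proof of (11).** The case $i=0$ is trivial. Fix a test $(s,t)$ of level $i\ge1$, with objective $W$, and let
$$r=\max_{s-h_i<s'\le s}f(R_t\mid Z_{i-1}(s')).$$
Take $s'$ attaining this maximum. Monotonicity, (6) and the induction hypothesis give
$$W(Y_i(s))\ge W_{(i-1)/L,R_t}(Z_{i-1}(s'))+\frac rL\ge\alpha_{i-1}P_t+\frac rL.$$
During the $b$ picks, the current set grows from $Y_i(s)$ to $Z_i(s)$. By Lemma 4 and (9), each pick has mean gain at least $(P_t-r-W(Z_i(s)))/k$ under its distribution $\pi$. By (12), the actual gains fall short of these means by at most $2P_t/L^2$ in total. Hence
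$$W(Z_i(s))\ge\alpha_{i-1}P_t+\frac rL+\beta\big(P_t-r-W(Z_i(s))\big)-\frac{2P_t}{L^2}.$$
Since $\beta\le1/L$, the two terms involving $r$ have a nonnegative sum. Rearranging gives (11).

**Running time and lookahead.** Since $L^L\le k$, there are $O((n+k)k)$ picks with an open test. Each solves a linear program with at most $w^2$ test constraints. Every weight is a product of $O(b)$ rationals of polynomial length. So the running time is polynomial in $n$ and $k$.

The output at time $t$ depends on picks of level $i$ only up to time $t+H_{i+1}$. Their tests use buffers only up to time $t+2w$. It therefore suffices to know the updates up to time $t+5w$, which is a lookahead of $O(\varepsilon k)$. ∎
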